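# A fixed-storage conjugate gradient CQ algorithm with convergence rate $n^{-\Theta(n)}$ for split feasibility problems in $\mathbb R^N$ under an error bound

Claude

*Autonomous unpublished manuscript*

Huang and Liu proposed a relaxed CQ algorithm with conjugate gradient directions and stated a weak-convergence theorem for it. In this article, that algorithm is restarted and combined with a linear conjugate gradient correction that recomputes cutting planes instead of storing them. For consistent problems with subdifferentials bounded on bounded sets, the new method converges weakly in Hilbert spaces. In $\mathbb R^N$ it stores a fixed number of vectors, and under a linear error bound its error after $n$ subgradient evaluations is $O(n^{-\alpha n})$ for some $\alpha>0$. No smoothness, uniqueness or interior point is assumed. A lower bound shows that, on this class, no deterministic method using function values and subgradients can improve the rate except in the constant $\alpha$, whatever its storage. The results concern exact arithmetic, and the constants deteriorate with $N$.

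**KEYWORDS** split feasibility problem, conjugate gradient method, relaxed CQ algorithm, superlinear convergence, signal processing

## 1 Introduction

Signal and image restoration usually starts from the model
$$y=\mathcal A\omega+\varepsilon,$$
with unknown $\omega$, degradation operator $\mathcal A$ and noise $\varepsilon$. Prior knowledge confines $\omega$ to a convex set $C$, and the data confine $\mathcal A\omega$ to a convex set $Q$. This gives the split feasibility problem (SFP) of Censor and Elfving [1]:
$$\text{find }\omega\in C\text{ such that }\mathcal A\omega\in Q. \tag{1}$$
Throughout, $\mathcal A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $C=\{c\le0\}$ and $Q=\{q\le0\}$. The functions $c,q$ are convex and continuous, and their subdifferentials are bounded on bounded sets, which is automatic in finite dimensions. The solution set $\Omega$ is assumed nonempty.

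Byrne's CQ algorithm [2] solves Eq. 1 by projections onto $C$ and $Q$. In 2004, Yang [3] replaced these sets by
$$C_i=\{\omega: c(\omega_i)\le\langle\zeta_i,\omega_i-\omega\rangle\},\qquad Q_i=\{u: q(\mathcal A\omega_i)\le\langle\vartheta_i,\mathcal A\omega_i-u\rangle\},$$
where $\zeta_i\in\partial c(\omega_i)$ and $\vartheta_i\in\partial q(\mathcal A\omega_i)$. López et al. [4] introduced a step size that does not involve $\|\mathcal A\|$, and Kesornprom et al. [5] took two gradient steps per iteration. In 2022, Huang and Liu [6] applied two such steps to
$$f_i(\omega)=\tfrac12\|(I-P_{C_i})\omega\|^2+\tfrac12\|(I-P_{Q_i})\mathcal A\omega\|^2$$
and added conjugate gradient directions in the manner of [7]. Their theorem asserts weak convergence when, among other conditions, the conjugate parameters tend to zero. It gives no rate.

Under a linear error bound, Polyak's subgradient method [8] and CQ-type methods [9, 10] converge linearly. The faster methods known to us need more storage or more structure:

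- Pang [11] obtained multiple-term superlinear convergence by storing half-spaces, under a constraint qualification.
- Charisopoulos and Davis [12], whose work is closest to ours, obtained superlinear convergence for sharp semismooth functions by storing up to $N$ subgradients. For non-isolated solutions they assume uniform semismoothness with a power modulus. Their rate estimates also rest on such a modulus.
- Circumcenter methods need little storage, but their superlinear theory assumes interior points and smooth boundaries [13].
- Cutting-plane methods need no error bound and take $O(\log(1/\epsilon))$ evaluations to reach residual $\epsilon$ in fixed dimension [14]. The linear-memory versions in [15] take a power of $\log(1/\epsilon)$.

Herein we show that the error bound alone gives the rate $n^{-\alpha n}$ in $\mathbb R^N$, with a number of stored vectors independent of $N$ and $n$. We also prove a lower bound of the same form. In fixed dimension, the deterministic complexity of this class is therefore
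$$\Theta\!\left(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\right),$$
and it is attained with fixed storage. To our knowledge, this upper bound has not been published for general $N$ even with unlimited storage.

Several ideas are borrowed. Treating cuts as equations, with a safeguard and a fallback method, follows [12]. Recomputing information to save memory appears in [15]. Radzik [16] found a rate of this type for Newton's method in one variable. Lemma 2.5 is an instance of quantitative differentiation [17], the schedule $m_k$ imitates universal restarts [18], and the lower bound uses a resisting oracle [14].

Section 2 collects the lemmas. Section 3 contains the algorithms and the convergence theorems. Section 4 applies them to signal and image recovery, and Section 5 concludes.

## 2 Preliminaries

Put
$$g(\omega)=\max\{0,\ c(\omega),\ q(\mathcal A\omega)\},$$
so that $\Omega=\{g=0\}$. Fix arbitrary selections $\zeta(\omega)\in\partial c(\omega)$ and $\vartheta(u)\in\partial q(u)$, so that a repeated query receives the same answer. An *evaluation* at $\omega$ consists of computing $c(\omega)$, $q(\mathcal A\omega)$, $\zeta(\omega)$, $\vartheta(\mathcal A\omega)$ and a fixed number of products with $\mathcal A$ and $\mathcal A^*$.

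**Definition 1.** *The SFP satisfies the error bound if every bounded set admits $\kappa\ge1$ such that $\operatorname{dist}(\omega,\Omega)\le\kappa g(\omega)$ on that set.*

**Lemma 2.1.** *For $x\in H_1$ and $z\in\Omega$,*

(i) $\|P_{C_i}x-z\|^2\le\|x-z\|^2-\|x-P_{C_i}x\|^2$;

(ii) $\langle\nabla f_i(x),x-z\rangle\ge2f_i(x)$ *and* $\|\nabla f_i(x)\|^2\le2(1+\|\mathcal A\|^2)f_i(x)$;

(iii) $g(\omega_i)\le\max\{\|\zeta_i\|,\|\vartheta_i\|\}\sqrt{2f_i(\omega_i)}$.

*Proof.* We have $z\in C_i$, $\mathcal Az\in Q_i$ and $\nabla f_i=(I-P_{C_i})+\mathcal A^*(I-P_{Q_i})\mathcal A$. Parts (i) and (ii) follow from the variational inequality for projections and the Cauchy–Schwarz inequality. For (iii), insert $P_{C_i}\omega_i$ and $P_{Q_i}\mathcal A\omega_i$ into the definitions of $C_i$ and $Q_i$. ∎

**Lemma 2.2** (Opial; see [19]). *If $\lim_i\|x_i-z\|$ exists for every $z\in\Omega$ and every weak sequential cluster point of $\{x_i\}$ lies in $\Omega$, then $\{x_i\}$ converges weakly to a point of $\Omega$.*

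**Lemma 2.3** [20]. *For a convex quadratic function on $\mathbb R^N$ that is bounded below, the linear conjugate gradient method started at $v$ reaches the minimizer nearest to $v$ in at most $N$ steps. It needs the gradient at $v$, one Hessian–vector product per step, and a fixed number of vectors.*

The semidefinite case is the definite case applied on $v$ plus the range of the Hessian.

For $x\notin\Omega$, let $\xi(x)=\zeta(x)$ if $g(x)=c(x)$, and $\xi(x)=\mathcal A^*\vartheta(\mathcal Ax)$ otherwise. Then $0\ne\xi(x)\in\partial g(x)$. Put $a(x)=\xi(x)/\|\xi(x)\|$ and $h(x)=g(x)/\|\xi(x)\|$. For $x\in\Omega$, put $a(x)=0$ and $h(x)=0$. The *cut* at $x$ and the corresponding projection are
$$\ell_x(p)=h(x)+\langle a(x),p-x\rangle,\qquad Tx=x-h(x)a(x).$$

We call $\kappa,G\ge1$ *valid on a ball* $\mathcal B$ if, for all $x\in\mathcal B$,
$$\operatorname{dist}(x,\Omega)\le\kappa g(x),\qquad \|\zeta(x)\|,\ \|\vartheta(\mathcal Ax)\|,\ \|\mathcal A^*\vartheta(\mathcal Ax)\|\le G.$$
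In that case $g(x)-g(x')\le G\|x-x'\|$ for $x\in\mathcal B$ and every $x'$. We write $K=\kappa G$ and $\lambda=(1-K^{-2})^{1/2}$.

**Lemma 2.4.** *For $z\in\Omega$, we have $\ell_x(z)\le0$ and $\|Tx-z\|^2\le\|x-z\|^2-h(x)^2$. If $\kappa,G$ are valid on a ball containing $x,Tx,\dots,T^{m-1}x$, then*
$$\operatorname{dist}(T^mx,\Omega)\le\lambda^m\operatorname{dist}(x,\Omega),\qquad \sum_{j<m}h(T^jx)\le2K^2\operatorname{dist}(x,\Omega),$$
*and $\|\xi(x)\|\ge1/\kappa$ when $x\notin\Omega$.*

*Proof.* The subgradient inequality gives $\ell_x(z)\le0$, that is, $\langle a(x),x-z\rangle\ge h(x)$. Expanding $\|Tx-z\|^2$ gives the second claim. Taking $z=P_\Omega x$ gives $h(x)\le\operatorname{dist}(x,\Omega)\le\kappa g(x)$, hence $\|\xi(x)\|\ge1/\kappa$. Also $h(x)\ge\operatorname{dist}(x,\Omega)/K$, so each application of $T$ multiplies the distance to $\Omega$ by at most $\lambda$. Finally, $(1-\lambda)^{-1}\le2K^2$. ∎

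The next lemma says that a convex function is almost positively homogeneous around a given zero at all but a few scales.

**Lemma 2.5.** *Let $g\ge0$ be convex on $\mathbb R^N$ with $g(z)=0$. Let $0<t_{k+1}\le t_k/2$, and let $g$ be $G$-Lipschitz on the ball $B(z,4t_1)$. Put*
$$\delta_k=\max_{\|x\|\le t_k}\frac{g(z+2x)-2g(z+x)}{2Gt_k}.$$
*Then $\sum_k\delta_k^{N+1}\le4\cdot8^N$.*

*Proof.* For $\|x\|\le2$ and $0<t\le2t_1$, let $\psi_t(x)=g(z+tx)/t$. This function is nondecreasing in $t$, is $G$-Lipschitz in $x$, and satisfies $0\le\psi_t(x)\le G\|x\|$.

Thus $\Delta_k=\psi_{2t_k}-\psi_{t_k}$ is nonnegative and $2G$-Lipschitz. Its maximum on the unit ball is $G\delta_k$, and $\delta_k\le1$. Hence $\Delta_k\ge G\delta_k/2$ on a ball of radius $\delta_k/4$ inside $B(0,2)$.

The intervals $[t_k,2t_k]$ have disjoint interiors, so $\sum_k\Delta_k\le2G$ on $B(0,2)$. Integrating over this ball gives
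$$\sum_k\frac{G\delta_k}{2}\Big(\frac{\delta_k}{4}\Big)^N\le2G\cdot2^N.\qquad∎$$

## 3 Algorithm and convergence

We first recall the method of [6], writing $b_i,\hat b_i$ for its parameters $\alpha_1\beta_i,\alpha_2\hat\beta_i$.

**Algorithm 1** [6]. *Given $\omega_1,d_1,\hat d_1\in H_1$, compute*
$$\begin{aligned}
d_{i+1}&=-\tau_i\nabla f_i(\omega_i)+b_id_i,& y_i&=\omega_i+d_{i+1},\\
\hat d_{i+1}&=-\varphi_i\nabla f_i(y_i)+\hat b_i\hat d_i,& z_i&=y_i+\hat d_{i+1},\qquad \omega_{i+1}=P_{C_i}z_i,
\end{aligned}$$
*where, with $0/0=0$,*
$$\tau_i=\frac{\rho_if_i(\omega_i)}{\|\nabla f_i(\omega_i)\|^2+\theta_i},\qquad\varphi_i=\frac{\rho_if_i(y_i)}{\|\nabla f_i(y_i)\|^2+\theta_i}.$$

The proof in [6] deduces monotonicity of $\|\omega_i-z\|$ from its Eq. 19 by dropping terms of order $\beta_i$, which need not be summable. We therefore give a separate proof, which also supplies an estimate needed later. For $0\le b<1$, let
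$$\Lambda(b)=\frac{4(1-b)^4}{1+2b-b^2}.$$

**Theorem 3.1.** *Suppose that, for all large $i$,*
$$0\le b_i,\hat b_i\le b<1,\qquad0<\rho_-\le\rho_i\le\rho_+<\Lambda(b),\qquad0\le\theta_i\le\bar\theta.$$
*Then $g(\omega_i)\to0$, and $\{\omega_i\}$ converges weakly to a point of $\Omega$. If the conditions hold for all $i$, with $\bar\theta=0$ and $d_1=\hat d_1=0$, then*
$$\|\omega_{J+1}-z\|^2+\eta\sum_{i\le J}f_i(\omega_i)\le\|\omega_1-z\|^2\qquad(z\in\Omega,\ J\ge0), \tag{2}$$
*where $\eta=2\rho_-(1-\rho_+/\Lambda(b))/(1+\|\mathcal A\|^2)$.*

Since $\Lambda(b)\to4$ as $b\to0$, this contains the theorem of [6] without its conditions (C2) and (C4). We do not claim that $\Lambda$ is sharp.

*Proof.* After a shift of the index, the conditions hold for all $i$. Fix $z\in\Omega$, and put
$$D_i=\tau_if_i(\omega_i),\qquad\hat D_i=\varphi_if_i(y_i),\qquad\nu_i=z_i-\omega_{i+1}.$$
As is usual for inertial methods [21], we control the memory terms by a linear recursion. Let
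$$U_1=b|\langle d_1,\omega_1-z\rangle|,\qquad U_i=bU_{i-1}+b\|d_i\|\,\|\omega_i-\omega_{i-1}\|.$$
Define $\hat U_i$ in the same way, with $\hat d_i,y_i$ in place of $d_i,\omega_i$. Lemma 2.1(ii) and induction give
$$\langle d_{i+1},\omega_i-z\rangle\le U_i-2D_i,\qquad\langle\hat d_{i+1},y_i-z\rangle\le\hat U_i-2\hat D_i.$$
Together with Lemma 2.1(i), this yields
$$\|\omega_{i+1}-z\|^2\le\|\omega_i-z\|^2+2(U_i+\hat U_i)-4(D_i+\hat D_i)+\|d_{i+1}\|^2+\|\hat d_{i+1}\|^2-\|\nu_i\|^2. \tag{3}$$

With sums over $i\le J$, put
$$D=\sum(D_i+\hat D_i),\qquad V=\sum(\|d_{i+1}\|^2+\|\hat d_{i+1}\|^2),\qquad Y=\sum\|\nu_i\|^2,$$
and let $b'=b/(1-b)$. We have $\omega_i-\omega_{i-1}=d_i+\hat d_i-\nu_{i-1}$ and $y_i-y_{i-1}=\hat d_i+d_{i+1}-\nu_{i-1}$. Summing the recursions and using the Cauchy–Schwarz inequality gives
$$\sum(U_i+\hat U_i)\le\frac{U_1+\hat U_1}{1-b}+b'\big(2V+\sqrt{2VY}\big). \tag{4}$$
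Moreover, $\|\tau_i\nabla f_i(\omega_i)\|^2\le\rho_+D_i$ and $\|\varphi_i\nabla f_i(y_i)\|^2\le\rho_+\hat D_i$. By Minkowski's inequality,
$$(1-b)\sqrt V\le\sqrt{\rho_+D}+bd_0,\qquad d_0^2=\|d_1\|^2+\|\hat d_1\|^2. \tag{5}$$
Now sum Eq. 3, insert Eqs 4, 5, and use $(1+4b'+2b'^2)/(1-b)^2=4/\Lambda(b)$. We obtain
$$\|\omega_{J+1}-z\|^2+4D+\big(\sqrt Y-b'\sqrt{2V}\big)^2\le\|\omega_1-z\|^2+\frac{2(U_1+\hat U_1)}{1-b}+\frac{4\big(\sqrt{\rho_+D}+bd_0\big)^2}{\Lambda(b)}. \tag{6}$$

Since $\rho_+<\Lambda(b)$, the quantity $D$ is bounded in $J$. So are $V$, $Y$ and the sum in Eq. 4. By Eq. 3, $\lim_i\|\omega_i-z\|$ exists.

Lemma 2.1(ii) gives
$$D_i\ge\frac{\rho_-f_i(\omega_i)^2}{2(1+\|\mathcal A\|^2)f_i(\omega_i)+\bar\theta}. \tag{7}$$
Hence $f_i(\omega_i)\to0$, and $g(\omega_i)\to0$ by Lemma 2.1(iii). As $g$ is weakly lower semicontinuous, Lemma 2.2 applies. When $d_0=\bar\theta=0$, Eq. 2 follows from Eqs 6, 7. ∎

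We now introduce the new method. Let $e_1,\dots,e_N$ be orthonormal vectors in $H_1$, and set $W=\{0,\pm e_1,\dots,\pm e_N\}$. Put
$$m_k=2^j\ \text{ if }8^j\text{ is the largest power of }8\text{ dividing }k,\qquad\mu_k=k^{-1/(N+2)}.$$

**Algorithm 2.** *Choose $u_1\in H_1$, $b\in[0,1)$ and $\rho\in(0,\Lambda(b))$. At stage $k=1,2,\dots$, put $r_k=g(u_k)$ and $s_k=m_kr_k$. Stop if $r_k=0$. Otherwise proceed as follows.*

*(a) For $w\in W$ and $0\le j\le m_k$, let $x_{w,j}=T^j(u_k+s_kw)$. The points with $j<m_k$ are called probes. Put*
$$v_k=\frac1{2N+1}\sum_{w\in W}x_{w,m_k},\qquad\Phi_k(p)=\sum_{w\in W}\sum_{j<m_k}\ell_{x_{w,j}}(p)^2.$$

*(b) For $\mu\in\{0,\mu_k\}$, apply $N$ linear conjugate gradient steps to $\Phi_k(p)+\mu\|p-v_k\|^2$, starting at $v_k$ and stopping early at a minimizer. Call the result $p^\mu$. Among those of $v_k,p^0,p^{\mu_k}$ that lie within distance $r_k$ of $v_k$, let $p_k$ have the least value of $g$.*

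*(c) Run Algorithm 1 from $\omega_1=p_k$, with $d_1=\hat d_1=0$, $\theta_i=0$, $\rho_i=\rho$ and $b_i=\hat b_i=b$. Let $u_{k+1}$ be the first $\omega_i$, $i\ge1$, with $g(\omega_i)\le r_k/(2m_{k+1})$.*

The cuts are never stored. The gradient of $\Phi_k$ at $v_k$ and its Hessian–vector products are sums over the probes. Each is accumulated in one pass that regenerates the probes from $u_k$.

Consequently, when $H_1=\mathbb R^N$ and the $e_j$ are the coordinate vectors, the algorithm stores a number of vectors and scalars bounded by an absolute constant. It needs none of $\|\mathcal A\|$, $\kappa$ or $G$ as input.

If the algorithm stops, we continue $\{u_k\}$ as a constant sequence. Let $u^{(n)}$ be the latest $u_k$ available after $n$ evaluations, **counting all repeated evaluations**. Our main theorem is the following.

**Theorem 3.2.** (i) *The sequence $\{u_k\}$ converges weakly to some $\omega^\star\in\Omega$.*

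*Suppose further that $H_1=\mathbb R^N$, that the $e_j$ are the coordinate vectors, and that the error bound holds. Let $\kappa,G$ be valid on the ball $\mathcal B$ with center $P_\Omega u_1$ and radius $\operatorname{dist}(u_1,\Omega)+5g(u_1)$.*

(ii) *There are $\alpha>0$ and $n_0$, depending only on $N,\kappa,G,\|\mathcal A\|,\rho,b$, such that*
$$\|u^{(n)}-\omega^\star\|\le g(u_1)\,n^{-\alpha n}\qquad(n\ge n_0).$$

(iii) *If, for each $z\in\Omega$, we have $g(z+2x)=2g(z+x)$ for all sufficiently small $x$, then the algorithm stops at a solution after finitely many evaluations.*

*Proof.* **Step 1: weak convergence.** Part (c) of each stage ends, by Theorem 3.1. Its stopping rule gives
$$s_{k+1}\le r_k/2\le s_k/2. \tag{8}$$
Let $z\in\Omega$. By Lemma 2.4, the points $x_{w,j}$ and $v_k$ lie within $\|u_k-z\|+s_k$ of $z$. By the safeguard in (b) and Eq. 2, the point $p_k$ and all $\omega_i$ in (c) lie within $\|u_k-z\|+2s_k$ of $z$. In particular,
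$$\|u_{k+1}-z\|\le\|u_k-z\|+2s_k.$$
So $\lim_k\|u_k-z\|$ exists. Since $g(u_k)\to0$, Lemma 2.2 proves (i). Summation gives
$$\|\omega^\star-z\|\le\|u_k-z\|+4s_k\qquad(z\in\Omega). \tag{9}$$

From now on, assume the further hypotheses. The letter $\Gamma$ denotes constants depending only on the quantities listed in (ii), and "large" refers to thresholds of the same kind.

As $s_1=g(u_1)$, all evaluation points lie in $\mathcal B$, and so does the ball $B(\omega^\star,s_1)$. Taking $z=P_\Omega u_k$ in Eq. 9 gives
$$\|u_k-\omega^\star\|\le6\kappa s_k,\qquad\|x_{w,j}-\omega^\star\|\le t_k:=7\kappa s_k. \tag{10}$$

**Step 2: the cost of $J$ stages.** Parts (a) and (b) use $O(N^2m_k)$ evaluations. In (c), we have $\operatorname{dist}(p_k,\Omega)\le3\kappa s_k$. Eq. 2 and Lemma 2.1(iii) then give $\sum_ig(\omega_i)^2\le\Gamma m_k^2r_k^2$. So (c) uses at most $\Gamma m_k^2m_{k+1}^2$ evaluations.

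One of $m_k,m_{k+1}$ equals $1$, and
$$\sum_{k\le J}m_k^2\le\sum_{j\ge0}4^j\frac{J}{8^j}=2J.$$
Hence the first $J$ stages use at most $\Gamma J$ evaluations.

**Step 3: the probes reveal a flat piece of $\Omega$.** Let $m$ be the least power of $2$ such that
$$m\ge120\kappa N^{3/2},\qquad8m\lambda^m\le1.$$
Consider a stage with $m_k=m$ and $r_k>0$, and write $u,v,r,s$ for $u_k,v_k,r_k,s_k$. Since $\operatorname{dist}(x_{w,0},\Omega)\le\kappa r+s\le2s$, Lemma 2.4 gives
$$\operatorname{dist}(x_{w,m},\Omega)\le r/4,\qquad\sum_{j<m}h(x_{w,j})\le4K^2s. \tag{11}$$

Let $\bar x_w=P_\Omega x_{w,m}$, and let $\bar x\in\Omega$ be the mean of these points. Then $\|v-\bar x\|\le r/4$. By Eq. 2, $\|u_{k+1}-\bar x\|\le\|p_k-\bar x\|\le5r/4$. Eq. 9 at stage $k+1$ and Eq. 8 now give
$$\|\omega^\star-\bar x\|\le13r/4. \tag{12}$$

Let $Z$ be the matrix with columns $\bar x_w-\bar x$, $w\in W$. Let $L$ be the span of its left singular vectors with singular values at least $s/(8\sqrt N)$. Put $\sigma=1/(8K^2\sqrt N)$. We claim:

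- **(P1)** $\bar x+l\in\Omega$ whenever $l\in L$ and $\|l\|\le5r$.
- **(P2)** For each unit vector $e\perp L$, some probe $x$ satisfies $\langle a(x),e\rangle\ge\sigma$.

For (P1), write $l=Zt$ with $\|t\|\le40\sqrt N/m\le1/(2N+1)$. If $\bar t$ is the mean of the entries of $t$, then $|t_w-\bar t|\le\|t\|$. Therefore
$$\bar x+l=\sum_{w\in W}\Big(\frac1{2N+1}+t_w-\bar t\Big)\bar x_w$$
is a convex combination of points of $\Omega$.

For (P2), choose $w\in W$ with $\langle w,e\rangle\ge1/\sqrt N$, and use the identity
$$sw=\sum_{j<m}h(x_{w,j})a(x_{w,j})+(x_{w,m}-\bar x_w)+(\bar x_w-\bar x_0)+(\bar x_0-u).$$
Since $\|Z^{\mathsf T}e\|\le s/(8\sqrt N)$, we have $|\langle\bar x_w-\bar x_0,e\rangle|\le s/(4\sqrt N)$. Both $u$ and $\bar x_0$ lie within $\kappa r$ of $P_\Omega u$. So the second and fourth terms have total norm at most $r/4+2\kappa r\le s/(4\sqrt N)$. Hence
$$\sum_{j<m}h(x_{w,j})\langle a(x_{w,j}),e\rangle\ge\frac s{2\sqrt N},$$
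and (P2) follows from Eq. 11.

**Step 4: the effect of the correction.** In the same stage, let
$$\gamma=\max_{x\text{ probe}}\big(-\ell_x(\omega^\star)\big)\ge0.$$
Let $z'$ and $z''$ be the projections of $\omega^\star$ and $v$ onto $\bar x+L$. Both lie in $\Omega$, by Eq. 12 and (P1). Also $\|z'-z''\|\le4r$ and $\|v-z''\|\le r/4$.

For each probe $x$, the inequality $\ell_x(z')\le0$ gives $\langle a(x),z'-\omega^\star\rangle\le\gamma$. As $z'-\omega^\star\perp L$, (P2) yields $\|z'-\omega^\star\|\le\gamma/\sigma$. Thus
$$0\le-\ell_x(z')\le2\gamma/\sigma.$$
By (P1), $z'+re\in\Omega$ for every unit vector $e\in L$, so $\ell_x(z'+re)\le0$. It follows that
$$\|P_La(x)\|\le\frac{2\gamma}{\sigma r},\qquad|\ell_x(z'')|\le\frac{10\gamma}\sigma.$$

Let $B$ be the matrix whose rows are the vectors $a(x_{w,j})$, $j<m$. Let $\ell(p)$ be the vector of the corresponding values $\ell_{x_{w,j}}(p)$. Then $\Phi_k=\|\ell\|^2$ and $\ell(p)-\ell(p')=B(p-p')$. With $E=10\sqrt{(2N+1)m}\,\gamma/\sigma$, we have shown that
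$$\|\ell(z'')\|\le E,\qquad\|BP_L\|\le E/r,\qquad\|B\nu\|\ge\sigma\|\nu\|\quad(\nu\perp L). \tag{13}$$

Suppose that $E\le\sqrt{\mu_k}\,r/2$, and let $p=p^{\mu_k}$. By Lemma 2.3, $p$ is the exact minimizer in (b). Comparison with $z''$ gives
$$\|\ell(p)\|^2+\mu_k\|p-v\|^2\le E^2+\mu_kr^2/16\le\mu_kr^2.$$
In particular, $\|p-v\|\le r$, so $p$ passes the safeguard.

Write $p-z''=l+\nu$ with $l\in L$ and $\nu\perp L$. Then $l=P_L(p-v)$, so $\|l\|\le r$, and $z''+l\in\Omega$ by (P1). By Eq. 13,
$$\sigma\|\nu\|\le\|\ell(p)-\ell(z'')-Bl\|\le\sqrt{\mu_k}\,r+2E\le2\sqrt{\mu_k}\,r.$$
Since $g(p_k)\le g(p)\le G\|\nu\|$, we conclude that
$$E\le\tfrac12\sqrt{\mu_k}\,r_k\quad\Longrightarrow\quad g(p_k)\le\frac{2G}\sigma\sqrt{\mu_k}\,r_k. \tag{14}$$

**Step 5: the correction succeeds in a positive fraction of stages.** For large $k$, we have $4t_k\le s_1$. Apply Lemma 2.5 at $z=\omega^\star$ to these $t_k$, as long as $r_k>0$, and let $\delta_k$ be the resulting numbers.

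For a probe $x\notin\Omega$, put $x'=x-\omega^\star$. Convexity gives $\langle\xi(x),x'\rangle\le g(x+x')-g(x)$. Using $\|\xi(x)\|\ge1/\kappa$ and Eq. 10, we get
$$-\ell_x(\omega^\star)=\frac{\langle\xi(x),x'\rangle-g(x)}{\|\xi(x)\|}\le\kappa\big[g(\omega^\star+2x')-2g(\omega^\star+x')\big]\le2Kt_k\delta_k.$$
Probes in $\Omega$ have $\ell_x=0$. Hence, whenever $m_k=m$,
$$E\le\Gamma\delta_kr_k. \tag{15}$$

Let $J$ be large, and suppose that $r_J>0$. At least $J/(4m^3)$ indices $k\in(J/2,J]$ satisfy $m_k=m$. By Lemma 2.5, at most $4\cdot8^NJ^{(N+1)/(N+2)}$ indices in this range satisfy $\delta_k>\mu_k$. So at least $J/(8m^3)$ of them satisfy both $m_k=m$ and $\delta_k\le\mu_k$.

For these indices, Eq. 15 gives $E\le\Gamma\mu_kr_k\le\sqrt{\mu_k}\,r_k/2$. Eq. 14 then gives
$$g(p_k)\le J^{-1/(2N+5)}r_k\le r_k/2.$$
Since $8$ divides $k$, we have $m_{k+1}=1$, and therefore $u_{k+1}=p_k$. In all other stages, $r_{k+1}\le r_k/2$. Thus
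$$r_{J+1}\le r_1J^{-\alpha'J},\qquad\alpha'=\frac1{8m^3(2N+5)}.$$
This also holds if the algorithm has already stopped.

By Eqs 8, 10, we have $\|u_k-\omega^\star\|\le3\kappa r_{J+1}$ for all $k\ge J+2$. By Step 2, $n$ evaluations suffice for $J+1$ stages, with $J\ge n/\Gamma$ when $n$ is large. This proves (ii).

**Step 6: finite termination.** Assume the hypothesis of (iii), and suppose that the algorithm never stops. Then $\delta_k=0$ eventually, so Eq. 15 gives $E=0$ in some stage with $m_k=m$. By Eq. 13, the minimizers of $\Phi_k$ form the affine space $z''+L$.

Lemma 2.3 gives $p^0=z''\in\Omega$, and this point passes the safeguard. Hence $u_{k+1}=p_k\in\Omega$, a contradiction. ∎

The next theorem shows that the form of the rate cannot be improved. A *deterministic first-order method* chooses each point $\omega^n$ as a function of the values and subgradients received at $\omega^1,\dots,\omega^{n-1}$. Its storage and arithmetic are unrestricted, and any output may be regarded as the next point.

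**Theorem 3.3.** *For every $N$ and every deterministic first-order method, there is an SFP in $\mathbb R^N$ such that $\kappa=1$ and $G=2$ are valid on every ball, $\operatorname{dist}(\omega^1,\Omega)\le1$, and*
$$\operatorname{dist}(\omega^n,\Omega)\ge(4n+8)^{-2n}\qquad\text{for all }n\ge1.$$

*Proof.* Take $\mathcal A=I$ and $q\equiv0$. The function $c$ will depend only on the first coordinate $t$. Put
$$\sigma_j=1+\frac1{j+1},\qquad l_0=1,\qquad l_{j+1}=\frac{l_j}{16(j+3)^2}.$$
For centers $x_j$ to be chosen, define
$$c_j(t)=\sigma_j(|t-x_j|-l_j),\qquad I_j=\{|t-x_j|\le l_j\},\qquad\hat I_j=\{|t-x_j|\le4(j+2)^2l_j\}.$$

Let $x_0$ be the first coordinate of $\omega^1$. The two choices $x_n=x_{n-1}\pm l_{n-1}/2$ give disjoint intervals $\hat I_n\subset I_{n-1}$. When the method presents $\omega^n$, choose the sign so that its first coordinate lies outside $\hat I_n$. Answer with the value of $\max_{j\le n}c_j$, and with its right derivative times $e_1$.

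Let $c=\sup_jc_j$. This function is convex and $2$-Lipschitz. The nested intervals $I_j$ meet in a single point $t^\star$, so $\Omega=\{t=t^\star\}$. Moreover, $c(t)\ge\lim_jc_j(t)=|t-t^\star|$, so the error bound holds with $\kappa=1$.

For $j>n$ and $t\notin\hat I_n$, we have $c_j(t)\le\sigma_{n+1}(|t-x_n|+l_n)$, and hence
$$c_n(t)-c_j(t)\ge\frac{|t-x_n|}{(n+2)^2}-4l_n>0.$$
So $c=\max_{j\le n}c_j$ on the open complement of $\hat I_n$, and every answer was correct for $c$. Finally, $t^\star\in I_n$ gives $\operatorname{dist}(\omega^n,\Omega)\ge l_n\ge(4n+8)^{-2n}$. ∎

**Remark.** Finite dimension cannot be dropped from Theorem 3.2(ii). In $\ell^2$, take $c\equiv-1$, $q(u)=\|u-e_1\|$ and $\mathcal A=I-S/2$, where $S$ is the right shift. The error bound holds with $\kappa=2$, and the solution is $(1,\frac12,\frac14,\dots)$.

Start at $u_1=0$, using the first $N$ coordinate vectors. Each evaluation enlarges the support of the iterates by at most one coordinate. The error after $n$ evaluations is therefore at least $2^{-N-n}$.

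## 4 Applications

The following are consequences of Theorem 3.2 in $\mathbb R^N$. No numerical experiments are reported.

### 4.1 Signal processing

The sparse recovery model of [6] corresponds to $c(\omega)=\|\omega\|_1-R$ and $q(u)=\|u-y\|$. For noise with a known bound $\|\varepsilon\|_\infty\le\bar\varepsilon$, one may take $q(u)=\|u-y\|_\infty-\bar\varepsilon$ instead.

**Corollary 4.1.** *In either model, if the SFP is consistent, Algorithm 2 stops at an exact solution after finitely many evaluations.*

*Proof.* The set $\Omega$ is given by finitely many linear equations and inequalities, so Hoffman's theorem [22] gives the error bound. Near $z\in\Omega$, each of $c(z+x)$ and $q(\mathcal A(z+x))$ is either negative or positively homogeneous in $x$. Theorem 3.2(iii) applies. ∎

### 4.2 Image recovery

Let $F$ be a finite convex regularizer, such as the isotropic total variation, and let $y=\mathcal A\omega^\circ$ be exact data. Take $c=F-F(\omega^\circ)$ and $q(u)=\|u-y\|$. The condition below is a form of the descent-cone condition for exact recovery [23].

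**Corollary 4.2.** *If $F'(\omega^\circ;x)>0$ for every nonzero $x\in\ker\mathcal A$, then Algorithm 2 converges to $\omega^\circ$ at the rate in Theorem 3.2(ii).*

*Proof.* We have $g(\omega^\circ+x)\ge\max\{F'(\omega^\circ;x),\|\mathcal Ax\|\}$. The right side is continuous, positively homogeneous and positive on the unit sphere. Thus $\Omega=\{\omega^\circ\}$, and the error bound holds. ∎

## 5 Conclusion

A restarted form of the Huang–Liu algorithm, with a conjugate gradient correction on regenerated cuts, retains weak convergence in Hilbert spaces. In $\mathbb R^N$ under a linear error bound, it attains the rate $n^{-\alpha n}$ with a fixed number of stored vectors. Up to the value of $\alpha$, this rate is optimal among deterministic first-order methods.

The constant $\alpha$ obtained here is small, and the threshold $n_0$ in the proof grows at least exponentially with $N$. We therefore make no claim of practical speed on large images. Determining the best dependence of $\alpha$ on $N$ and $\kappa$, and treating inconsistent data, are left for future work.
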